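# The Worst Case of Iterative Estimation Maximization: $(N/n)^{\Theta(n^2)}$ Iterations for the Exact Solution of Linear Programs with a CVaR Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, the worst-case number of iterations of Iterative Estimation Maximization (IEM) run to exact optimality. IEM is a cutting-plane algorithm for Conditional-Value-at-Risk (CVaR) constraints that deletes non-binding cuts. For a fixed confidence level, large dimension $n$, $N\ge 2n$ samples and lexicographic tie-breaking, its worst case is $(N/n)^{\Theta(n^2)}$ iterations. Without deletion, $(N/n)^{O(n)}$ iterations always suffice. When $n=N$, IEM can take $2^{\Omega(N^2)}$ iterations, although fewer than $2^N$ cuts exist. The lower bounds hold under every tie-breaking rule, for long-only portfolio problems with one CVaR constraint and adversarial samples of polynomial encoding length. We also determine the dependence on the tail size, and extend the bounds to strictly concave objectives.

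## 1. Introduction

Consider the sample approximation of a CVaR-constrained linear program,

$$
\text{(SA-CSLP)}\qquad
\begin{aligned}
&\max\ c^Tx\\
&\frac1k\sum_{i\in A}\xi_i^Tx\le b,\qquad A\subseteq\{1,\dots,N\},\ |A|=k,\\
&x\in D .
\end{aligned}
$$

Here $D\subset\mathbf R^n$ is a polytope and $\xi_i^Tx$ is the loss in sample $i$. The tail size $k=(1-\beta)N$ at confidence level $\beta$ is assumed to be an integer. We call the inequality indexed by $A$ a *cut*. When $D$ is the standard simplex, the problem is to choose a long-only portfolio of $n$ assets under a risk limit.

Huang and Subramanian (2008) proposed IEM for this problem. Each iteration solves a small linear program, deletes the cuts that are not binding, and adds a most violated cut, found by sorting the losses. They interpret IEM as a simplex method with column generation and argue that it terminates. They also describe its complexity as relatively insensitive to $N$, but give no bound on the number of iterations.

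In this paper, we show how far their termination result can be improved. Only $N^{O(n)}$ cuts can arise from sorting. Each iterate is determined by at most $n$ of them, so there are $N^{O(n^2)}$ possible iterates. This count looks very wasteful, since approaching it would require IEM to delete and regenerate the same cuts an enormous number of times. We prove that it is nevertheless of the right order in the exponent.

More precisely, let $T(n,N,k)$ be the largest number of iterations of IEM on a feasible instance, with lexicographic tie-breaking. Put

$$\nu=\min\{n,N\},\qquad \kappa=\min\{n,k,N-k\}.$$

For an absolute constant $c_1>0$, and whenever $\nu\ge200$ and $\kappa\ge2$, we prove that

$$(N/\kappa)^{c_1\nu\kappa}\ \le\ T(n,N,k)\ \le\ (N/\kappa)^{6\nu\kappa}.\tag{1}$$

If no cut is deleted, $(N/\kappa)^{6\kappa}$ iterations suffice. Deletion therefore raises this bound to a power proportional to $\nu$.

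The lower bound uses the standard simplex as $D$ and holds under every tie-breaking rule. It concerns exact arithmetic, exact termination and adversarial samples. It makes no claim about a fixed stopping tolerance or about typical data.

Rockafellar and Uryasev (2000) gave a linear formulation of CVaR of polynomial size, so SA-CSLP itself is solvable in polynomial time. Cutting-plane methods in the style of Kelley (1960) were developed for tail-risk models by Klein Haneveld and van der Vlerk (2006) and Künzi-Bay and Mayer (2006). For a recent variant that keeps all cuts, Seshadri et al. (2026) give the bound $\binom Nk$ and ask for a tighter one. Cut deletion goes back at least to Topkis (1970) and Eaves and Zangwill (1971). Zhou et al. (2018) analyze the same deletion rule for composite submodular objectives. They prove finite termination when the convex term is strongly convex, and a geometry-dependent linear rate when it is also smooth.

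The closest lower bounds that we know are the following.

- Kelley's method can be exponential in the dimension (see Nesterov (2004), Section 3.3).
- The simplex method is exponential (Klee and Minty (1972)). With $N$ inequalities in fixed dimension $n$, it can take $\Omega(N^{\lfloor n/2\rfloor})$ pivots (Amenta and Ziegler (1999)).
- The criss-cross method can take $\Omega(N^n)$ pivots in fixed dimension (Fukuda and Kaluzny (2004)).
- Wolfe's minimum-norm-point method, which also discards inactive elements, is exponential under its original insertion rule (Disser and Mosis (2026)).

In the last three results the constraints or points are listed explicitly, so the number of bases is at most $N^{O(n)}$ and at most $2^{O(N)}$. To reach (1), we must exploit implicitly defined cuts, which cannot be chosen independently because they are sums of the same $N$ vectors. We store a number with $\Omega(\kappa\log(N/\kappa))$ bits in just two cuts, and make $\Omega(\nu)$ such pairs act as the registers of a counter. The control logic uses the known fact that linear programs can evaluate circuits (Dobkin et al. (1979); see Fearnley and Savani (2015) for circuit simulation by the simplex method).

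Section 2 recalls IEM and proves the upper bound. Section 3 builds the counter, and Section 4 turns it into a portfolio problem. Section 5 derives (1) and its convex version, and Section 6 discusses what remains open.

## 2. IEM and an Upper Bound

A *dominant set* at $x$ is a set of $k$ samples with the largest losses at $x$. We use the following form of the algorithm.

---

Iterative Estimation Maximization:

1. Start with no cuts and with $t=0$.
2. Maximize the objective over $D$ subject to the current cuts. Call the solution $x^t$.
3. If $x^t$ satisfies every cut of SA-CSLP, stop.
4. Delete the current cuts that are not binding at $x^t$.
5. Add the cut of a dominant set at $x^t$, increase $t$, and return to step 2.

---

We count the executions of step 5. The original stopping test with tolerance zero is $x^{t+1}=x^t$. It implies that $x^t$ is feasible, so it never stops earlier than step 3.

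We allow any continuous concave objective $h$. Deleting non-binding constraints from a convex program leaves an optimal solution optimal. Hence, under any tie-breaking,

$$h(x^{t+1})\le h(x^t).\tag{2}$$

*Lexicographic tie-breaking* means that step 2 returns the point with the lexicographically largest vector $(h(x),x_1,\dots,x_n)$, and that step 5 orders equal losses by their indices. The next proof is the usual basis count for such problems (cf. Amenta (1994)).

**Proposition 1:** Let $\kappa\ge2$. On a feasible instance with a continuous concave objective and lexicographic tie-breaking, IEM performs at most $(N/\kappa)^{6\nu\kappa}$ iterations. Without step 4 it performs at most $(N/\kappa)^{6\kappa}$.

**Proof:** Let $E$ be the number of sets that step 5 can return. If $\kappa=\min\{k,N-k\}$, then $E\le\binom Nk\le(eN/\kappa)^\kappa$.

Otherwise $\kappa=n<N/2$. The returned set is determined by the signs of $\xi_i^Tx-\theta$, where $\theta$ is the $k$-th largest loss. These are $N$ linear forms in $(x,\theta)\in\mathbf R^{n+1}$. The standard count of faces of a hyperplane arrangement gives $E\le\sum_{j\le n+1}2^j\binom Nj$.

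In both cases $E\le(2eN/\kappa)^{\kappa+1}$. Since $N/\kappa\ge2$ and $\kappa\ge2$, we get $E+1\le(N/\kappa)^{6\kappa}$. Without step 4 each added cut is new, which proves the second statement.

Call a point *better* than another if its vector $(h(x),x_1,\dots,x_n)$ is lexicographically larger. The set $Y$ of points of $D$ better than $x^t$ is convex. For $x\in Y$, it contains the half-open segment $(x^t,x]$. If such an $x$ satisfied all cuts binding at $x^t$, then points of this segment close to $x^t$ would satisfy all current cuts, which is impossible. So $x^t$ is still the best point after step 4. Step 5 cuts it off. The iterates therefore become strictly worse and never repeat.

Let $\Pi$ be the orthogonal projection onto the span of the samples, a space of dimension at most $\nu$. In this space, $\Pi Y$ and the halfspaces of the current cuts have no common point. By Helly's theorem, some subfamily of at most $\nu+1$ of these sets has no common point. The subfamily includes $\Pi Y$, because $\Pi x^t$ lies in all the halfspaces. Thus $x^t$ is the best point of $D$ subject to some set of at most $\nu$ cuts. There are at most $(E+1)^\nu$ such sets. $\square$

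## 3. A Counter Made of Cuts

We first work in an auxiliary model. It consists of a polytope $P$, a lexicographic order on $P$, and $m+1$ finite *blocks* of affine functions. A *model cut* is a sum $\gamma$ of one function from each block, read as the inequality $\gamma\le0$.

The main difficulty is that all registers must share the variables $w\in\mathbf R^m$ through which numbers are written. A cut that stores a number depends on $w$, and could interfere with the writing of later numbers. We therefore store a number $u$ in two cuts whose dependence on $w$ is opposite. Their sum bounds a register by $u$, and both remain binding as $w$ moves.

Fix integers $r,m\ge1$ and an even integer $K\ge2$. Put

$$M=K^m,\qquad U=2KM .$$

For an integer $0\le u<M$, let $[u]\in\{0,\dots,K-1\}^m$ be its vector of digits, so that $u=\sum_jK^{j-1}[u]_j$. The counter has *levels* $l=1,\dots,r$. Each level has two *slots*, $q=(l,0)$ and $q=(l,1)$, used for even and odd numbers respectively.

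**States.** A *state* is a vector $V\in\{-1,0,\dots,M\}^r$ in which $V_l=-1$ holds exactly when $l>1$ and $V_{l-1}$ is odd. Thus every entry after the first odd entry is $-1$. The number $a_r$ of states satisfies $a_0=1$ and $a_r=(M/2+1)a_{r-1}+M/2$, so

$$a_r=2(M/2+1)^r-1 .\tag{3}$$

For a state $V\neq0$, define

$$l^*=\max\{l:V_l\ge1\},\qquad u^*=V_{l^*}-1,\qquad q^*=(l^*,\,u^*\bmod 2).$$

The entries after $l^*$ are all $0$ if $V_{l^*}$ is even, and all $-1$ if it is odd. Let $V'$ be the next state in decreasing lexicographic order. It agrees with $V$ before $l^*$ and has $u^*$ at $l^*$. Its later entries are all $M$ if $u^*$ is even, and all $-1$ if $u^*$ is odd. The last state is $0$.

**The polytope.** We list the coordinates of $z\in P$ in order of priority, together with their constraints. A *max gate*, written $z_j:=\max\{\cdots\}$, is a coordinate constrained to be at least each of the listed affine functions of earlier coordinates. A *min gate* is constrained to be at most each of them. To *evaluate* a gate is to set it equal to this maximum or minimum.

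Small values are preferred for max gates, and large values for all other coordinates. We write $z\succ z'$ if $z$ is preferred in the first coordinate where the two points differ.

1. The coordinates $X_1,y_1,\dots,X_r,y_r$ hold the state and its parities. Put $y_0=0$, $s_{(l,0)}=X_l+y_l/2$ and $s_{(l,1)}=X_l+(1-y_l)/2$. Require
$$0\le y_l\le1,\qquad s_{(l,0)}\le M,\qquad s_{(l,1)}\le M+1-(M+2)y_{l-1}.\tag{4}$$

2. The gates $p_r,\dots,p_1$ and then the gates $e_{(l,0)}$ locate the slot to be written. With $p_{r+1}=0$,
$$p_l:=\min\{1,\ X_l+y_{l-1}+p_{l+1}\},\qquad e_{(l,0)}:=\min\{p_l-p_{l+1},\ y_l\}.$$
Abbreviate $e_{(l,1)}=p_l-p_{l+1}-e_{(l,0)}$.

3. Each slot has a clock coordinate $\tau_q$, with $\tau_q\le e_q$. Abbreviate
$$\pi=2\sum_q\tau_q-1,\qquad f_q=2(e_q-\tau_q)\ge0 .$$

4. The gate
$$v:=\max\bigl\{0,\ X_l-1-M(1-p_l+p_{l+1})-M\pi\quad(l=1,\dots,r)\bigr\}$$
is followed by $2m$ gates that extract its digits. Let $\psi_j(t)=\sum_{a=1}^{K-1}(t-aK^{j-1})^+$, which is a maximum of $K$ affine functions. For $j=m,\dots,1$, introduce max gates for $\psi_j(v_j+1)$ and $\psi_j(v_j)$, and let $\omega_j$ denote the first minus the second. Here $v_j=v-\sum_{j'>j}K^{j'-1}\omega_{j'}$.

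5. Next come $\rho$, then $w_1,\dots,w_m$, and then one coordinate $d_q$ for each slot. Require
$$-U(1-\pi)\le d_q\le U(1-\pi)+3Uf_q,\qquad \rho\le d_q+5U(1-e_q),\tag{5}$$
$$-\omega_j\le w_j\le\omega_j,\qquad w_j\ge\omega_j+\rho-4U .\tag{6}$$

6. For $j=0,\dots,m$, the coordinate $\alpha_j$ is the max gate of the functions in block $j$, defined below. These gates are needed only in Section 4.

When the digit gates are evaluated, $0\le\omega_j\le K-1$. If moreover $v\in\{0,\dots,M-1\}$, then $\omega=[v]$. Indeed, for an integer $t$, the difference $\psi_j(t+1)-\psi_j(t)$ counts the $a\in\{1,\dots,K-1\}$ with $aK^{j-1}\le t$.

There are $n_0=8r+4m+3$ coordinates. Every point that we construct in this section lies in $[-5U,5U]^{n_0}$. This cube is contained in the simplex

$$\Sigma=\Bigl\{z:\ z_j\ge-5U\text{ for all }j,\ \ \sum_jz_j\le5Un_0\Bigr\}.$$

Let $P$ be the set of points of $\Sigma$ that satisfy items 1–6.

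**The blocks.** Block $0$ contains three *tags* for each slot,

$$H_q^0=U(2\tau_q-1),\qquad H_q^+=s_q+d_q,\qquad H_q^-=s_q-d_q+3Uf_q .$$

Put $\sigma_0=0$, and $\sigma_{\pm a}=\pm\sum_{i=1}^a2/(2i-1)$ for $a\ge1$. For $1\le j\le m$, block $j$ contains

$$F_{j,a}=K^{j-1}(\sigma_aw_j-|a|),\qquad a=-(K-1),\dots,K-1 .$$

We have

$$F_{j,a}-F_{j,a-1}=K^{j-1}\,\frac{w_j-a+\frac12}{|a-\frac12|}.$$

So if $w_j$ is an integer with $|w_j|<K$, the unique largest function in block $j$ is the one with $a=w_j$. Its value is at least $F_{j,0}=0$.

For $0\le u<M$, let $\lambda_u(w)=\sum_jK^{j-1}\sigma_{[u]_j}w_j$. Since $|\sigma_a|\le2K$,

$$|\lambda_u(w)|\le U\qquad\text{whenever }\|w\|_\infty\le K-1 .\tag{7}$$

We use the following model cuts:

$$C_q=H_q^0,\qquad C^\pm_{q,u}=H_q^\pm\pm\lambda_u(w)-u .$$

The *clock cut* $C_q$ takes $F_{j,0}$ from every block $j\ge1$, while $C^\pm_{q,u}$ takes $F_{j,\pm[u]_j}$. We call $\{C^+_{q,u},C^-_{q,u}\}$ a *pair*. Its essential property is

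$$C^+_{q,u}+C^-_{q,u}=2(s_q-u)+3Uf_q .\tag{8}$$

On $P$, the pair therefore implies $s_q\le u$, whatever the value of $w$.

For a state $V$, let $Q(V)$ contain, for each level with $0\le V_l<M$, the pair with $q=(l,V_l\bmod2)$ and $u=V_l$. We call these slots *occupied*. The slot $q^*$ is not occupied. For a set $S$ of model cuts, let $P(S)$ be the set of points of $P$ satisfying $S$, and let $\operatorname{opt}(S)$ be its most preferred point.

**Proposition 2:** There is a point $z^\circ\in P$ with $\sum_j\alpha_j=-\frac12$. Every model cut is at most $-\frac12$ at $z^\circ$, so every $P(S)$ is nonempty.

**Proof:** Take $X_l=-1$, $y_l=1$, $\tau_q=e_q$, $\rho=0$, $w=0$ and $d=0$, and evaluate all gates. Then $p_1=e_{(1,0)}=-1$, and all other $p_l$ and $e_q$ vanish. Hence $\pi=-3$ and $f=0$, and (4)–(6) hold. The largest tag is $-\frac12$, and $\alpha_j=0$ for $j\ge1$. $\square$

One step of the counter has three phases. The first clears obsolete cuts and generates a clock cut. The other two write the two halves of a new pair.

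**Proposition 3:** Let $V\ne0$ be a state. Define its points of phases 0, 1 and 2 as

$$\operatorname{opt}(Q(V)),\qquad \operatorname{opt}(Q(V)\cup\{C_{q^*}\}),\qquad \operatorname{opt}(Q(V)\cup\{C_{q^*},C^+_{q^*,u^*}\}).$$

At all three points, $X=V$, $y_l=V_l\bmod2$, all gates are evaluated, $e_{q^*}=1$, and $e_q=\tau_q=0$ for $q\ne q^*$. The other values are as follows.

| | Phase 0 | Phase 1 | Phase 2 |
|---|---|---|---|
| $\tau_{q^*}$ | $1$ | $1/2$ | $1/2$ |
| $(\pi,f_{q^*})$ | $(1,0)$ | $(0,1)$ | $(0,1)$ |
| $v$ | $0$ | $u^*$ | $u^*$ |
| $\rho=d_{q^*}$ | $0$ | $4U$ | $\lambda_{u^*}([u^*])-3/2$ |
| $w$ | $0$ | $[u^*]$ | $-[u^*]$ |
| $d_q$, occupied slot of level $l$ | $0$ | $-\lambda_{V_l}(w)$ | $-\lambda_{V_l}(w)$ |
| $d_q$, remaining slots | $0$ | $U$ | $U$ |

At each of these points, every block has a unique largest function. The sums of these functions are $C_{q^*}$, $C^+_{q^*,u^*}$ and $C^-_{q^*,u^*}$ respectively, and each is positive at its point.

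**Proof:** We first bound each coordinate by its stated value, assuming that all earlier coordinates have their stated values. We then check that the stated points are feasible. Together these two facts prove optimality. For a gate, the bound follows from its own constraints.

*The state.* Let $a=V_l\bmod2$. Then $s_{(l,a)}\le V_l$. This follows from (4) if $V_l=M$, from (4) with $y_{l-1}=1$ if $V_l=-1$, and from (8) otherwise. Hence $X_l\le V_l$, and equality forces $y_l=a$. At these values,

$$s_{(l,a)}=V_l,\qquad s_{(l,1-a)}=V_l+\tfrac12 .\tag{9}$$

In particular $s_{q^*}=u^*+\frac32$.

*The control.* We have $X_l+y_{l-1}=\max\{V_l,0\}$. So $p_l=1$ for $l\le l^*$ and $p_l=0$ afterwards, and $e$ is the indicator of $q^*$. Thus $\tau_q\le0$ for $q\neq q^*$, and $\tau_{q^*}\le1$. In phases 1 and 2, the clock cut gives $\tau_{q^*}\le\frac12$. The values of $\pi$, $f$ and $v$ follow, and $\omega=[v]$.

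*The coordinates $\rho,w,d$.* In phase 0, (5) and (6) give $d=0$, $w=0$ and $\rho\le0$. In phase 1 they give $\rho\le d_{q^*}\le4U$, and $\rho=4U$ forces $w=\omega$. In phase 2, the cut $C^+_{q^*,u^*}$ and the bound $w\ge-[u^*]$ give

$$\rho\le d_{q^*}\le-\lambda_{u^*}(w)-\tfrac32\le\lambda_{u^*}([u^*])-\tfrac32 .$$

Equality forces $w_j=-[u^*]_j$ for each positive digit. For a zero digit, (6) forces $w_j=0$. In phases 1 and 2, the pair in an occupied slot of level $l$ forces $d_q=-\lambda_{V_l}(w)$. In the remaining slots, (5) gives $d_q\le U$.

*Feasibility.* Inequalities (4) follow from (9), the definition of a state, and the fact that $M$ is even. All the imposed cuts hold with equality. In phase 0, (5) and (6) are immediate. In the other phases, (7) shows that $|d_q|\le U$ for all $q$, except that $d_{q^*}=4U$ in phase 1. Since $\rho\le4U$, (5) holds. The last inequality of (6) is an equality in phase 1. In phase 2 it reads $2\omega_j+\rho\le4U$, which is true.

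*The largest functions.* In phase 0, $H^0_{q^*}=U$, and every other tag is at most $M+\frac12<U$. In phase 1, $H^+_{q^*}>4U$. In phase 2, $H^-_{q^*}>2U$. In each of these two phases, every other tag is at most $M+\frac12+U<2U$. In block $j\ge1$, the unique largest function has $a=w_j$ and is nonnegative. $\square$

List the nonzero states in decreasing order, and list the three phases of each. By (3), this gives

$$L=6\bigl((M/2+1)^r-1\bigr)\tag{10}$$

points $z^i=\operatorname{opt}(S^i)$, for $i=0,\dots,L-1$, where $S^i$ is the corresponding set in Proposition 3. Let $\gamma^i$ be the violated model cut that the proposition associates with $z^i$. The first state is $(M,\dots,M)$, so $S^0=\emptyset$.

In Section 4, IEM will perform additional iterations between the points $z^i$, and it may delete cuts during them. Part (b) of the next proposition prevents such deletions from creating a shortcut.

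**Proposition 4:** Let $0\le i\le L-2$.

(a) Every cut of $S^i\cup\{\gamma^i\}$ that is not in $S^{i+1}$ is strictly negative at $z^{i+1}$.

(b) For every $S\subseteq S^i\cup\{\gamma^i\}$, either $\operatorname{opt}(S)\succeq z^i$ or $\operatorname{opt}(S)=z^{i+1}$.

**Proof:** Let $V$ be the state of $z^i$. Write $C=C_{q^*}$ and $C^\pm=C^\pm_{q^*,u^*}$.

(a) In phases 0 and 1 we have $S^{i+1}=S^i\cup\{\gamma^i\}$, and there is nothing to prove. In phase 2, $S^{i+1}=Q(V')$ consists of $C^+$, $C^-$ and the pairs of $Q(V)$ at levels $l<l^*$. The point $z^{i+1}$ is the phase 0 point of $V'$.

The slot to be written for $V'$ differs from $q^*$, in either its level or its parity. So $C=-U$ at $z^{i+1}$. If $Q(V)$ has a pair at a level $l\ge l^*$, then $V'_l=V_l-1$. Since $w$, $d$ and $f$ vanish at $z^{i+1}$, (9) shows that both cuts of this pair equal $-\frac12$ there.

(b) We begin with a claim. *Suppose that $S$ lacks a cut of the pair of $Q(V)$ at level $l$, and that either $l<l^*$ or $\{C^+,C^-\}\not\subseteq S$. Then $\operatorname{opt}(S)\succ z^i$.*

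Choose a state $W$ that agrees with $V$ before level $l$ and has $W_l=V_l+1$. This is possible because $0\le V_l<M$. Take $X=W$, and let $y$ be its vector of parities. Set $p$, $e$, $\tau$, $\rho$ and $w$ to zero, and set $v=M-1$. Choose any $d_q\in[-U,U]$, and evaluate the digit gates and the $\alpha_j$. Here $\pi=-1$ and $f=0$, and the point lies in $P$.

At this point $C=-U$ and $C^\pm_{q,u}=s_q-u\pm d_q$, where $|s_q-u|\le U$. If $S$ has only one cut of a pair, we satisfy it by the choice of $d_q$. If $S$ has both, then $d_q=0$ satisfies them provided that $s_q\le u$. We check this condition for each complete pair in $S$.

- A complete pair at a level before $l$ belongs to $Q(V)$, and there $s_q=u$.
- There is no complete pair at level $l$.
- If $V_l$ is even, then $W$ equals $-1$ at all later levels, so there $s_q<0\le u$.
- If $V_l$ is odd, then $V$ equals $-1$ at all later levels and $l^*\le l$. So $S$ has no pair at a later level.

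We have found a point of $P(S)$ that is preferred to $z^i$ at the coordinate $X_l$. This proves the claim.

Now suppose that $\{C^+,C^-\}\subseteq S$, so that $z^i$ is in phase 2. Either the claim applies or $Q(V')\subseteq S$. In the latter case, $z^{i+1}=\operatorname{opt}(Q(V'))$ satisfies $S$ by (a), and hence $\operatorname{opt}(S)=z^{i+1}$.

Suppose instead that $\{C^+,C^-\}\not\subseteq S$. By the claim, we may assume that $Q(V)\subseteq S$. There are three possibilities for $R=S\setminus Q(V)$.

- *$R$ is $\emptyset$, $\{C\}$ or $\{C,C^+\}$.* Then $S\subseteq S^i$ or $S=S^{i+1}$, and the conclusion follows.
- *$R$ is $\{C^-\}$ or $\{C,C^-\}$.* Then $z^i$ is in phase 2. At the phase 1 point, $C^-=\frac32-U-\lambda_{u^*}([u^*])<0$. This point satisfies $S$, so $\operatorname{opt}(S)\succeq z^{i-1}\succeq z^i$.
- *$R=\{C^+\}$.* Then $z^i$ is in phase 1 or 2. Change the phase 2 point by setting $\rho=d_{q^*}=-U$ and re-evaluating $\alpha_0$. The new point is in $P(Q(V))$ and has $C^+\le\frac32-U\le-\frac32$. The phase 0 point has $C^+=\frac32$, so the midpoint of the two points lies in $P(S)$. It has $\tau_{q^*}=\frac34$, and it agrees with $z^i$ in all other coordinates of items 1–3. Hence $\operatorname{opt}(S)\succ z^i$. $\square$

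## 4. CVaR-constrained Portfolio Instances

We now encode both the blocks and the polytope $P$ in the samples of a single CVaR constraint.

**Proposition 5:** Let $r,m\ge1$, let $K\ge2$ be even, and suppose that

$$n\ge8r+4m+4,\qquad k\ge m+1,\qquad N-k\ge29r+6mK .\tag{11}$$

There is a feasible instance of SA-CSLP, with $D$ the standard simplex, on which IEM performs at least

$$6\bigl((K^m/2+1)^r-1\bigr)$$

iterations under every tie-breaking rule. Every coefficient is rational, with encoding length polynomial in $N$.

Moreover, for some $\zeta\ge2^{-\operatorname{poly}(N)}$, feasibility and the iteration bound persist if the objective is replaced by a continuous concave function and each loss by a continuous convex function, provided that each changes by at most $\zeta$ on $D$.

**Proof:** We use two standard facts (Schrijver (1986), Chapters 3 and 10). Consider a rational system of linear inequalities in $n_0$ variables, in which each inequality has encoding length at most $\ell$.

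- Its vertices have encoding length polynomial in $n_0$ and $\ell$.
- If it is solvable, a point that violates each inequality by at most $\eta$ is within maximum-norm distance $2^{\operatorname{poly}(n_0,\ell)}\eta$ of a solution. This is the error bound of Hoffman (1952).

Neither bound depends on the number of inequalities. By (11), $n_0\le N$, and the inequalities of $P$ and all model cuts have encoding length polynomial in $N$.

*The objective.* Map the $n\ge n_0+1$ vertices of $D$ onto the vertices of $\Sigma$, and extend linearly to a surjection $x\mapsto z(x)$. Since $\sum_jx_j=1$ on $D$, every affine function of $z$ becomes a linear function of $x$. We therefore describe the objective and the losses in terms of $z$. We take $b=0$; any other $b$ is obtained by adding it to every loss.

Take the objective $c_0(z)=\sum_j\pm\varepsilon^jz_j$, with minus signs at the max gates. By the first fact, for some $\varepsilon=2^{-\operatorname{poly}(N)}$ it orders the vertices of all the polytopes $P(S)$ exactly as $\succ$ does. In particular, the vertex $\operatorname{opt}(S)$ is the unique maximizer of $c_0$ on $P(S)$.

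*Ordinary samples.* Put $\bar\alpha=\frac1k\sum_{j=0}^m\alpha_j$. We create

- one sample with loss $F-\alpha_j+\bar\alpha$ for each function $F$ in each block $j$;
- $k-m-1$ samples with loss $\bar\alpha$;
- $N-k-29r-6mK$ samples with loss $\bar\alpha-1$.

Choose one sample from each block, together with all samples of the second kind. The sum of these $k$ losses is exactly the corresponding model cut, because the $\alpha_j$ cancel. So every model cut is a cut of the instance. At $z^i$, the $k$ samples that form $\gamma^i$ have loss $\bar\alpha$. By Proposition 3, every other ordinary sample has a strictly smaller loss.

*Constants.* Let $\Gamma\ge1$ bound the absolute values of $c_0$ and of all ordinary losses on $\Sigma$. Let $\mu\in(0,1]$ be a lower bound for the following positive quantities:

- the gaps between the losses just described;
- the values $\gamma^i(z^i)$;
- the slacks in Proposition 4(a);
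- all positive differences $c_0(\operatorname{opt}(S))-c_0(\operatorname{opt}(S'))$.

Choose $\delta>0$ so that $c_0$, the ordinary losses and the model cuts each vary by at most $\mu/8$ over maximum-norm distance $\delta$. Call two points *close* if their distance is at most $\delta$.

The system $z\in P(S)$, $c_0(z)\ge c_0(\operatorname{opt}(S))$ has the single solution $\operatorname{opt}(S)$. By the second fact, there is $\eta\in(0,\mu/8]$ such that, for every $S$, a point violating this system by at most $\eta$ is close to $\operatorname{opt}(S)$. Put $\zeta=\eta/(6k\Gamma)$. The two facts allow all these constants to be rational, of polynomial encoding length.

*Guard samples.* Write each inequality in items 1–6 of Section 3 as $g(z)\le0$. For each one, create a *guard* sample with loss

$$k\Gamma\bigl(2g(z)/\eta-1\bigr).$$

The six items contribute, in order,

$$4r,\quad 4r,\quad 2r,\quad r+1+2mK,\quad 6r+3m,\quad 6r+m(2K-1)$$

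inequalities. So there are $23r+4mK+2m+1$ guards. The blocks contain $6r+m(2K-1)$ functions, and the total number of samples is exactly $N$.

From now on we allow the perturbations in the statement, and we write $h$ for the perturbed objective. A sum of $k$ losses changes by at most $k\zeta\le\eta/6$. At $z^\circ$, every unperturbed loss is at most $-1/(2k)$, so the instance is feasible.

Call a cut *guarded* if it includes a guard sample. Call an iterate *clean* if $g(z(x^t))\le\eta$ for every $g$. We establish four properties.

*(i) Every guarded cut holds whenever $z(x)\in P$.* On $P$, a guard has unperturbed loss at most $-k\Gamma$. So the sum in a guarded cut is at most $-k\Gamma+(k-1)\Gamma+k\zeta<0$.

*(ii) At an iterate that is not clean, IEM continues and adds a guarded cut.* Some guard has loss greater than $k\Gamma-\zeta$. As $k\ge2$, this exceeds every ordinary loss, so every dominant set contains a guard. This guard and any $k-1$ ordinary samples have total loss greater than $\Gamma-k\zeta>0$. The iterate is therefore infeasible.

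*(iii) Suppose that $x^t$ is clean, and that the unguarded cuts in its program form a set $S$ of model cuts. Then $z(x^t)$ is close to $\operatorname{opt}(S)$.* Consider

$$z'=(1-2k\zeta)\operatorname{opt}(S)+2k\zeta\,z^\circ\in P .$$

By Proposition 2, each unperturbed cut of $S$ is at most $-k\zeta$ at $z'$. Together with (i), this shows that any preimage of $z'$ in $D$ satisfies all current cuts. Optimality of $x^t$ gives

$$c_0(z(x^t))\ge c_0(z')-2\zeta\ge c_0(\operatorname{opt}(S))-4k\zeta\Gamma-2\zeta\ge c_0(\operatorname{opt}(S))-\eta .$$

The point $z(x^t)$ also violates each inequality of $P(S)$ by at most $\eta$. The choice of $\eta$ proves (iii).

*(iv) If $z(x^t)$ is close to $z^i$, then IEM continues and adds either a guarded cut or $\gamma^i$.* Each perturbed ordinary loss or model cut at $x^t$ is within $\mu/4$ of its unperturbed value at $z^i$. So $\gamma^i$ is violated. Its $k$ samples also have strictly larger losses than all other ordinary samples. A dominant set without a guard must consist of exactly these samples.

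*The run.* Until the first clean iterate, (ii) shows that IEM continues and adds only guarded cuts. By (iii), the first clean iterate is close to $\operatorname{opt}(\emptyset)=z^0$. Give it the label $0$.

We maintain the following invariant. A clean iterate with label $i$ is close to $z^i$, and after its steps 4 and 5, all unguarded cuts held belong to $S^i\cup\{\gamma^i\}$. By (iv), this is true for the first clean iterate.

Suppose that it is true for an iterate with label $i\le L-2$. By (ii) and (iv), IEM cannot stop before reaching another clean iterate $x^t$. The unguarded cuts then form a set $S\subseteq S^i\cup\{\gamma^i\}$. By (iii), $z(x^t)$ is close to $\operatorname{opt}(S)$. The monotonicity (2) gives

$$c_0(\operatorname{opt}(S))\le c_0(z^i)+\mu/2,$$

which excludes $\operatorname{opt}(S)\succ z^i$. Proposition 4(b) leaves two cases.

- If $\operatorname{opt}(S)=z^i$, give $x^t$ the label $i$. The invariant holds by (iv).
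- If $\operatorname{opt}(S)=z^{i+1}$, give $x^t$ the label $i+1$. By Proposition 4(a), the cuts of $S\setminus S^{i+1}$ have slack at least $3\mu/4$ at $x^t$, so step 4 deletes them. The invariant again holds by (iv).

The label grows by at most one at a time, and IEM does not stop at a labeled iterate. A terminating run must therefore use all the labels $0,\dots,L-1$, with $L$ given by (10). $\square$

Since the samples may be perturbed, the slow instances include an open set of data. The lower bound is not an effect of degeneracy or of tied losses.

## 5. Bounds on the Number of Iterations

It remains to choose the size of the counter.

**Proposition 6:** Let $\nu\ge200$ and $\kappa\ge2$. Then (1) holds for an absolute constant $c_1>0$. The lower bound is attained, under every tie-breaking rule, by a feasible instance of polynomial encoding length in which $D$ is the standard simplex.

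**Proof:** The upper bound is Proposition 1. For the lower bound, first let $k\le N/2$. Choose

$$r=\lfloor\nu/116\rfloor,\qquad m=\lceil\kappa/100\rceil,\qquad J=\lfloor N/(48m)\rfloor,\qquad K=2J .$$

Then $r\ge\nu/232$, $m+1\le\kappa\le k$ and $8r+4m+4\le n$. Also $m\le N/200+1\le N/100$, so $J\ge2$. Both $29r$ and $6mK$ are at most $N/4$. Thus (11) holds.

Since $J\ge N/(96m)\ge N/(96\kappa)$, we have $J^8\ge128J\ge N/\kappa$. By Proposition 5, the number of iterations is at least

$$(K^m/2)^r\ge J^{mr}\ge(N/\kappa)^{mr/8}\ge(N/\kappa)^{c_1\nu\kappa},\qquad c_1=\frac1{8\cdot100\cdot232}.$$

To pass from tail size $k$ to tail size $N-k$, replace the samples by

$$\xi_i'=\frac1k\sum_{j=1}^N\xi_j-\frac{N-k}{k}\,\xi_i .$$

This reverses the order of the losses at every $x$. For every set $A$ of size $k$,

$$\frac1{N-k}\sum_{i\notin A}\xi_i'=\frac1k\sum_{i\in A}\xi_i .$$

The two instances therefore have the same cuts and the same possible runs of IEM. $\square$

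Three special cases are worth recording.

- **Fixed confidence level.** For fixed $\beta\in(0,1)$, large $n$ and $N\ge2n$, we have $\nu=n$ and $\kappa=\Theta(n)$. Hence $T=(N/n)^{\Theta(n^2)}$, with constants depending only on $\beta$.
- **As many assets as samples.** For $n=N$ and $\beta=\frac12$, we get $T=2^{\Theta(N^2)}$. There are fewer than $2^N$ cuts, so some cut is generated $2^{\Omega(N^2)}$ times.
- **Fixed dimension.** Fix $n\ge20$ and $\beta$. Proposition 5 with $r=\lfloor(n-4)/16\rfloor$, $m=\lfloor(n-4)/8\rfloor$ and $K=\Theta(N)$ gives $T=\Omega(N^{rm})$, where $rm=n^2/128-O(n)$.

For convex programs, Huang and Subramanian (2008) assume a strictly concave objective, which makes every subproblem uniquely solvable. This assumption does not improve the worst case.

**Proposition 7:** Let $\nu\ge200$ and $\kappa\ge2$. The bounds (1) also hold for feasible instances with linear losses and a continuous strictly concave objective, when equal losses are ordered by index. The lower bound is attained with a quadratic objective.

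**Proof:** Proposition 1 covers these objectives. For the lower bound, use $h(x)=c^Tx-\zeta\|x\|_2^2$ in the proof of Proposition 6. On the standard simplex it differs from $c^Tx$ by at most $\zeta$, so Proposition 5 applies. $\square$

## 6. Conclusion

For exact solution, counting the possible sets of binding cuts gives the worst-case number of iterations of IEM, up to a constant factor in the exponent. The cause is the deletion step that keeps the subproblems small: it lets the retained cuts serve as a rewritable memory. Keeping all cuts gives an upper bound whose exponent is smaller by a factor of order $\min\{n,N\}$.

We have not determined the leading constant in the exponent. For fixed $n$ and $\beta$, our proofs place the exponent of $N$ between $n^2/128-O(n)$ and $n^2+n$. Our lower bound also applies to the larger class of convex losses, but the matching upper bound is proved only for linear losses.
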